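# Fit noise, then alternate: the oracle complexity of learning gated multisource ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaME builds a multisource ensemble by training, in turn, base predictors and a gate distilled from a domain classifier. Its generalization bound depends on the *sum* of their Rademacher complexities. We ask how many training calls an algorithm needs if it trains the two parts separately, and show that the answer depends on the *product*. Suppose that, on $n$ points, the gates have complexity $r_0/\sqrt n$ and the base predictors have mixture-weighted complexity $\bar r/\sqrt n$. For small margins $\rho$, the worst-case number of calls is $\exp(r_0\bar r/2\rho)$, up to a polynomial factor. We also determine the exponent for larger margins and for every distillation radius. An optimal algorithm trains one part on random labels, fits the other part to it once, and boosts the result. Finally, we obtain the sharp exponent for finding a nearly best gate–predictor pair on arbitrary data.

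## 1 Introduction

Predictors for different source domains are best combined with weights that depend on the input (Mansour et al., 2008). The Q-ensembles of Cortes et al. (2021) take these weights from a fixed domain classifier $\mathsf Q$. AdaME (Yak et al., 2022) learns a gate $g$ instead, keeps it near $\mathsf Q$ with a Kullback–Leibler penalty, and alternates between adding base predictors and retraining $g$. Statistically, the gate costs only one additive term. But the ensemble is now bilinear in its two parts, and each step trains just one of them. We study what this costs, and how much of the cost distillation removes.

The closest earlier work concerns multi-group learning, where a group is optimized together with a hypothesis. Globus-Harris et al. (2022) use alternation to reach a local optimum, and Deng et al. (2024) assume a joint oracle. Okoroafor (2026) encodes Max-Cut in the joint problem for two classes that are each easy to optimize. For mixtures of experts, global convergence is known in specific models (Candocia et al., 2026).

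The general method for bilinear problems is to enumerate a net of one factor (Alon et al., 2013; Brandão and Harrow, 2015). For families of complexity $r/\sqrt n$, Sudakov's inequality gives $\exp(O(r^2/\rho^2))$ calls, provided that a net is available. We know of no earlier tight bound in terms of Rademacher complexities.

We prove three results. (1) An algorithm that is given no net lowers the exponent from order $1/\rho^2$ to order $1/\rho$, and depends on the base families through the same weighted complexity as the AdaME bound. (2) A lower bound matches its number of calls up to a polynomial factor, for every choice of complexities, mixture weights and distillation radius. (3) The joint oracle can be simulated to additive accuracy $\epsilon$, with the optimal exponent for small $\epsilon$.

## 2 Our approach

### 2.1 Learning scenario

There are $p$ sources $\mathcal D_1,\dots,\mathcal D_p$ over $\mathcal X\times\{-1,+1\}$. We write $\mathcal L(\mathcal D,f)=\Pr_{\mathcal D}[yf(x)\le0]$, and $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ for $\lambda$ in the simplex $\Delta$. The set $\mathcal X$ is finite, but no sample size or number of calls may depend on $|\mathcal X|$. The domain classifier $\mathsf Q(\cdot|x)\in\Delta$ is fixed and known.

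Let $\mathcal G$ be a family of gates, with $g(\cdot,x)\in\Delta$, and put $\mathcal G_l=\{g(l,\cdot):g\in\mathcal G\}$. Let $\mathcal H_1,\dots,\mathcal H_N$ list the base families of all domains. They are $[-1,1]$-valued and closed under negation. All families are compact. For every $n$ and every sample $S\in\mathcal X^n$, we assume

$$\widehat{\mathfrak R}_S(\mathcal G_l)\le \frac{r_0}{\sqrt n},\qquad \widehat{\mathfrak R}_S(\mathcal H_j)\le \frac{r_j}{\sqrt n},\tag{1}$$

where $\widehat{\mathfrak R}_S(\mathcal U)=\mathbb E_\sigma\max_{u\in\mathcal U}\frac1n\sum_i\sigma_iu(x_i)$ and $r_0,\dots,r_N\in[1,R]$.

The learner accesses the families only by training. In one **call**, it chooses a family $\mathcal U$ among the $\mathcal G_l$ and $\mathcal H_j$, together with signed weights $v\in\mathbb R^{\mathcal X}$. It receives a maximizer of $\sum_xv(x)u(x)$ over $\mathcal U$, with ties broken by an arbitrary fixed measurable rule.

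Fix a probability vector $\alpha=(\alpha_1,\dots,\alpha_N)$, a margin $\rho\in(0,1]$ and a distillation radius $\kappa\in(0,\infty]$. An instance is **$(\alpha,\rho,\kappa)$-realizable** if there is an ensemble

$$f^*(x)=\sum_{l=1}^pg^*(l,x)\sum_{j=1}^N\alpha_{l,j}h^*_{l,j}(x),$$

with $g^*\in\mathcal G$, $h^*_{l,j}\in\operatorname{conv}\mathcal H_j$, $\alpha_{l,j}\ge0$ and $\sum_l\alpha_{l,j}=\alpha_j$, such that, almost surely under every source,

$$yf^*(x)\ge\rho,\qquad \mathsf D_{KL}\big(\mathsf Q(\cdot|x)\,\|\,g^*(\cdot,x)\big)\le\kappa .$$

The case $\kappa=\infty$ corresponds to no distillation. The learner knows the numerical parameters.

### 2.2 Learning guarantees

With the convention $r/0=\infty$, define for $t\ge0$

$$a=\tfrac12\sqrt{1-e^{-2\kappa}},\qquad \Gamma(t)=\min\Big\{a,\frac{r_0}t\Big\}\sum_{j=1}^N\alpha_j\min\Big\{1,\frac{r_j}t\Big\}.\tag{2}$$

Our first two theorems show that $\Gamma(t)$ is the critical margin for a budget of about $e^{t^2/2}$ calls.

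**Theorem 1.** *Let $t\ge0$, $\epsilon>0$ and $\eta=(\rho-\Gamma(t))/6>0$. On every $(\alpha,\rho,\kappa)$-realizable instance, with probability at least $0.9$, the algorithm of Figure 1 returns $f$ with $\mathcal L(\mathcal D_\lambda,f)\le\epsilon$ for all $\lambda\in\Delta$. It uses $\mathrm{poly}(p,N,R,1/\eta,1/\epsilon)$ examples, and its number of calls is at most*

$$(1+t)\,e^{t^2/2}\cdot\mathrm{poly}(p,N,R,1/\eta,1/\epsilon).$$

**Theorem 2.** *Let $t\ge2$ and $\rho\le\Gamma(t)$. Consider any randomized learner, with any fixed sample size and any form of output, that makes at most $e^{t^2/2}/60$ calls. There is an $(\alpha,\rho,\kappa)$-realizable instance with two sources on which, with probability at least $0.9$, its error is at least $0.49$ on both sources. This holds even if a call may minimize an arbitrary real-valued convex function of one gate or of one base predictor.*

**Corollary 1.** *Let $\rho<a$, $\epsilon<0.49$ and $p\ge2$, and suppose that $\Gamma(t_*)=\rho$ with $t_*\ge2$. Over realizable instances with at most $p$ sources, the worst-case number of calls needed for error $\epsilon$ with probability $0.9$ lies between*

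$$\tfrac1{60}\,e^{t_*^2/2}\qquad\text{and}\qquad e^{t_*^2/2}\cdot\mathrm{poly}\Big(p,N,R,\frac1\epsilon,\frac1\rho,\frac1{a-\rho}\Big).$$

*In particular, let $\bar r=\sum_j\alpha_jr_j$. If $\rho\le\min\{a^2\bar r/r_0,\ r_0\bar r/\max_{j\ge1}r_j^2\}$, then*

$$\frac{t_*^2}{2}=\frac{r_0\,\bar r}{2\rho}.\tag{3}$$

The proofs are in Appendices A and B. For comparison, under (1) and with $n$ examples per source, the Rademacher term in Theorem 1 of Yak et al. (2022) is at most $8(r_0+\bar r)/(\rho\sqrt n)$. The same three quantities therefore govern both the sample size and the number of calls.

### 2.3 Algorithm

Pool $n$ examples from each source into $(x_i,y_i)_{i\le m}$, with $m=pn$. Given a distribution $\mu$ on $[m]$, we use three terms.

- The *edge* of a function $b$ is $\sum_i\mu_iy_ib(x_i)$.
- A *noise fit* of a family maximizes $\sum_i\sqrt{\mu_i}\,\xi_iu(x_i)$, for fresh independent standard Gaussians $\xi_i$.
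- A *best response* to a fixed factor maximizes the edge of the product with that factor.

A noise fit and a best response each take one call. Let $c_l(x)$ be the midpoint of the interval $\{s\in[0,1]:\mathrm{kl}(\mathsf Q(l|x)\|s)\le\kappa\}$, where $\mathrm{kl}$ is the binary relative entropy.

```
NoiseAlt(S, η, T, M)
1  F ← 0
2  repeat T times
3      μ_i ∝ exp(−η y_i F(x_i))
4      for each l:  L_l  ← {c_l} ∪ {M noise fits of G_l}
5      for each j:  L'_j ← {M noise fits of H_j}
6      for each (l, j):
7          pair each g in L_l  with its best response in H_j
8          pair each h in L'_j with its best response in G_l
9      F ← F + g·h, for the pair (g, h) of largest edge
10 return F / T
```

Figure 1: The algorithm. The values of $T$ and $M$ are set in Appendix A.

The outer loop is AdaBoost (Freund and Schapire, 1997) with a fixed step. Like the members of the class $\mathcal F$ of Yak et al. (2022), the output may use a different gate in each term. It may also use the functions $c_l$.

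A single noise fit need not be close to the target. However, the convex hull of about $e^{t^2/2}$ noise fits passes within about $r/t$ of it. Fitting each factor to the other then leaves only the product of the two approximation errors, as in doubly robust estimation (Chernozhukov et al., 2018).

### 2.4 Finding the best candidate

Boosting needs only a positive edge. A nearly optimal edge can also be found, without any realizability assumption.

**Theorem 3.** *Fix $l$, $j$ and $\epsilon\in(0,1]$, and put $\Lambda=r_0r_j/(2\epsilon)$. For any weighted sample, $\exp(\Lambda+O(\Lambda^{3/4}))$ calls suffice to find, with probability at least $0.9$, a pair in $\mathcal G_l\times\mathcal H_j$ whose edge is within $\epsilon$ of the maximum. The implied constant is absolute. If $\epsilon<\min\{r_j/(4r_0),\,r_0/r_j\}$, then $e^\Lambda/60$ calls are necessary in the worst case.*

The proof is in Appendix C.

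## 3 The effect of distillation

Suppose that all base families have the same complexity $r$. Then $\Gamma(t)=\min\{a,\ ar/t,\ r_0/t,\ r_0r/t^2\}$. For $\rho<a$, the exponent is

$$\frac{t_*^2}2=\min\left\{\frac{r_0r}{2\rho},\ \ \frac{r_0^2}{2\rho^2},\ \ \frac{(1-e^{-2\kappa})\,r^2}{8\rho^2}\right\}.$$

Table 1 shows the case $r_0=r$. For small $\kappa$, we have $a^2\approx\kappa/2$.

Table 1: Exponent of the optimal number of calls when $r_0=r$.

| Distance of the gate from $\mathsf Q$ | Exponent |
|---|---|
| $a^2\ge\rho$ | $r^2/(2\rho)$ |
| $\rho^2<a^2<\rho$ | $a^2r^2/(2\rho^2)$ |
| $a^2<\rho^2$ | $0$ (polynomially many calls) |

In this case distillation leaves the exponent unchanged until $\kappa$ falls to about $2\rho$. The exponent then decreases in proportion to $1-e^{-2\kappa}$, down to $r^2/2$. At $\kappa\approx2\rho^2$ it drops to zero. Below that point the fixed gates $c_l$ already give a positive margin, so the gate need not be trained.

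## 4 Conclusions

We determined, up to polynomial factors, how many separate training calls are needed to learn a gated ensemble. Complexities that add in the generalization bound multiply in the exponent of this number. Long chains of alternating updates cannot improve that exponent over random restarts with one update each, combined by boosting.

The bounds are worst-case over families satisfying (1), and families with more structure, such as a small VC dimension, can be easier. Theorem 1 assumes a margin and a pointwise bound on the divergence. We have not determined the exponent when these hold only on average.

## A Proof of Theorem 1

Fix $\mu$. Represent a gate coordinate $g$ by the vector $(\sqrt{\mu_i}\,g(x_i))_i$, and a base predictor $h$ by $(\sqrt{\mu_i}\,y_ih(x_i))_i$. The families $\mathcal G_l$ and $\mathcal H_j$ become subsets $A_l$ and $B_j$ of the Euclidean unit ball of $\mathbb R^m$, and the edge of a product becomes an inner product. One call maximizes any linear function over one of these sets. Write $w(A)=\mathbb E\max_{u\in A}\langle\xi,u\rangle$, where $\xi$ is a standard Gaussian vector.

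**Lemma 1.** *We have $w(A_l)\le r_0$ and $w(B_j)\le r_j$.*

*Proof.* Apply (1) to a sample of size $\nu$ containing $\nu_i$ copies of $x_i$, where $\nu_i/\nu\to\mu_i$. Let $\Sigma_i$ be the sum of the signs attached to these copies. Then $\mathbb E\max_{g\in\mathcal G_l}\sum_ig(x_i)\Sigma_i/\sqrt\nu\le r_0$. The vector $\Sigma/\sqrt\nu$ has second moment one and converges in law to $(\sqrt{\mu_i}\xi_i)_i$. The maximum is a Lipschitz function of this vector, so the expectations converge. The same argument applies to $B_j$, since the signs $y_i$ do not change the law of $\xi$. ∎

**Lemma 2.** *At every sample point, $|g^*(l,x)-c_l(x)|\le a$.*

*Proof.* Let $\pi=\mathsf Q(l|x)$. By data processing, $g^*(l,x)$ lies in the interval defining $c_l(x)$. Take two points $s=\cos^2\theta$ and $s'=\cos^2\theta'$ of this interval, with $\theta,\theta'$ in the first quadrant. Jensen's inequality gives

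$$2\kappa\ge\mathrm{kl}(\pi\|s)+\mathrm{kl}(\pi\|s')\ge-2\log\Big(\sqrt{ss'}+\sqrt{(1-s)(1-s')}\Big)=-2\log\cos(\theta-\theta').$$

Hence $|s-s'|=|\sin(\theta+\theta')\sin(\theta-\theta')|\le\sqrt{1-e^{-2\kappa}}=2a$. ∎

Let $\bar\Phi(t)$ be the standard Gaussian tail. Recall that $1/\bar\Phi(t)=O((1+t)e^{t^2/2})$.

**Lemma 3.** *Let $A$ be a compact subset of the unit ball with $w(A)\le r$. Let $U_1,U_2,\dots$ maximize independent standard Gaussian linear functions over $A$. For every fixed $u\in\operatorname{conv}A$, $t\ge0$ and $\eta\in(0,1]$,*

$$\Pr\Big[\operatorname{dist}\big(u,\operatorname{conv}\{U_1,\dots,U_M\}\big)>\frac rt+\eta\Big]\le\frac{320}{M\eta^4\,\bar\Phi(t)}.$$

*Proof.* Let $d_i$ be the distance from $u$ to the hull of the first $i$ points. The sequence is nonincreasing and $d_1\le2$, so we may assume $r/t<2$.

Condition on the first $i$ points and suppose that $d_i>r/t+\eta$. Let $z$ be the nearest point of their hull, and put $e=(u-z)/d_i$. Decompose the next Gaussian vector as $\xi=\tau e+\xi^\perp$ with $\xi^\perp\perp e$, and set

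$$Z=\max_{u'\in A}\langle\xi^\perp,u'-u\rangle .$$

Then $Z\ge0$, $Z$ is independent of $\tau$, and $\mathbb EZ\le r$ by Jensen's inequality in $\tau$. By Markov's inequality,

$$\Pr\Big[\tau\ge t,\ \frac Zt\le\frac rt+\frac\eta2\Big]\ge\bar\Phi(t)\,\frac{\eta/2}{r/t+\eta/2}\ge\frac{\eta\,\bar\Phi(t)}5 .$$

Suppose this event occurs, and write $U=U_{i+1}$. Since $\langle\xi,U-u\rangle\ge0$, we have $\tau\langle e,u-U\rangle\le Z$. Thus $\langle e,u-U\rangle\le r/t+\eta/2$, which gives $\langle e,U-z\rangle\ge\eta/2$. With $\theta=d_i\eta/8\in[0,1]$,

$$d_{i+1}^2\le\|u-z-\theta(U-z)\|^2\le d_i^2-\theta d_i\eta+4\theta^2=d_i^2\,(1-\eta^2/16).$$

As $d_i>\eta$, it follows that $d_{i+1}\le d_i-\eta^3/32$. Therefore, for $i\le M$,

$$\mathbb E[d_i-d_{i+1}]\ge\frac{\eta^4\bar\Phi(t)}{160}\,\Pr[d_M>r/t+\eta].$$

The left-hand sides sum to at most $2$. ∎

*Proof of Theorem 1.* Set

$$T=\Big\lceil\frac{4\log m}{\eta^2}\Big\rceil,\qquad \delta=\frac1{40pNT},\qquad M=\Big\lceil\frac{320}{\delta\eta^4\bar\Phi(t)}\Big\rceil .$$

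The algorithm makes at most $4pNMT$ calls.

**Each round finds an edge of at least $\eta$.** Condition on the sample and the earlier rounds. Let $u_l$ and $v_{l,j}$ represent $g^*(l,\cdot)$ and $h^*_{l,j}$. Apply Lemma 3 to each of these vectors, and use Lemma 2 and $\|v_{l,j}\|\le1$. Except with probability $2pN\delta$, there are points $\hat u_l\in\operatorname{conv}L_l$ and $\hat v_{l,j}\in\operatorname{conv}(L'_j\cup\{0\})$ with

$$\|u_l-\hat u_l\|\le\min\{a,r_0/t\}+\eta,\qquad\|v_{l,j}-\hat v_{l,j}\|\le\min\{1,r_j/t\}+\eta .$$

Let $\gamma$ be the edge selected in line 9. It is nonnegative because $B_j=-B_j$. Dropping indices,

$$\langle u,v\rangle=\langle\hat u,v\rangle+\langle\hat u,-\hat v\rangle+\langle u,\hat v\rangle+\langle u-\hat u,v-\hat v\rangle .$$

Both $v$ and $-\hat v$ lie in $\operatorname{conv}B_j$, so line 7 bounds each of the first two terms by $\gamma$. Line 8 bounds the third term by $\gamma$. Apply Cauchy–Schwarz to the fourth term and average with the weights $\alpha_{l,j}$:

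$$\rho\le\sum_{l,j}\alpha_{l,j}\langle u_l,v_{l,j}\rangle\le3\gamma+\Gamma(t)+3\eta .$$

Hence $\gamma\ge\eta$. This holds in all $T$ rounds with probability at least $0.95$.

**The output has margin $\eta/4$.** By Hoeffding's lemma, a round with edge at least $\eta$ multiplies $\sum_ie^{-\eta y_iF(x_i)}$ by at most $e^{-\eta^2/2}$. The sum starts at $m$. Thus $f=F/T$ satisfies $y_if(x_i)\ge\eta/2-\log m/(\eta T)\ge\eta/4$ for every $i$.

**The output generalizes.** Let $\mathcal B$ be the union of the $2pN$ product families $\mathcal G_l\cdot\mathcal H_j$ and $\{c_l\}\cdot\mathcal H_j$. The complexity of a product of two $[-1,1]$-valued families is at most twice the sum of their complexities (Yak et al., 2022, Lemma 1). The product families are symmetric, so the complexity of their union is at most the sum of theirs. Hence $\mathfrak R_n(\mathcal B)\le8pNR/\sqrt n$.

We use the standard margin bound (Koltchinskii and Panchenko, 2002). With probability $1-\delta'$, every member of $\operatorname{conv}\mathcal B$ with margin at least $\theta$ on $n$ i.i.d. examples has error at most $\frac2\theta\mathfrak R_n(\mathcal B)+\sqrt{\log(1/\delta')/(2n)}$. Applying it to each source gives, with probability at least $0.95$,

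$$\max_k\mathcal L(\mathcal D_k,f)\le\frac{64\,pNR}{\eta\sqrt n}+\sqrt{\frac{\log(20p)}{2n}} .$$

A polynomial $n$ makes this at most $\epsilon$. The bound extends to every $\mathcal D_\lambda$ by linearity. ∎

## B Proofs of Theorem 2 and Corollary 1

The construction hides a random point behind a ball, as in oracle lower bounds for the diameter of a convex body (Brieden et al., 2001). Here the ball consists of functions that can only memorize the training points. Inequality (4) is the elementary half of a theorem of Montgomery-Smith (1990).

*Proof of Theorem 2.* Let $\mathcal X=[V]$ with $V$ large, and use the unweighted inner product on $\mathbb R^V$. Put $t'=t-1/t$ and, for $s\in\{-1,+1\}^V$,

$$C=\{u\in[-1,1]^V:\|u\|_2\le t'\},\qquad\mathcal U(s)=C\cup\{s,-s\}.$$

**Complexity of $\mathcal U(s)$.** Given a sample of size $n$, let $v(x)=\sum_{i:x_i=x}\sigma_i$. Then

$$\max_{u\in\mathcal U(s)}\langle v,u\rangle\le t'\|v\|_2+\big(|\langle v,s\rangle|-t'\|v\|_2\big)_+ .$$

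Given the absolute values of the coordinates of $v$, their signs are independent and uniform. By Hoeffding's inequality, the last term has conditional expectation at most

$$\|v\|_2\int_{t'}^\infty2e^{-\theta^2/2}\,d\theta\le\frac{2e^{-t'^2/2}}{t'}\,\|v\|_2\le\frac{\|v\|_2}t,$$

where we used $t'\ge3/2$ and $t/t'\le4/3$. Since $\mathbb E\|v\|_2\le\sqrt n$, we obtain $\widehat{\mathfrak R}_S(\mathcal U(s))\le t/\sqrt n$.

**The instance.** Draw $s,y\in\{-1,+1\}^V$ independently and uniformly, and write $sy$ for their pointwise product. Both sources draw $x$ uniformly and label it $y(x)$, so $\mathsf Q=(\frac12,\frac12)$. Let $b_0=\min\{a,r_0/t\}$ and $b_j=\min\{1,r_j/t\}$, and define

$$\mathcal G=\big\{(\tfrac12+b_0u,\ \tfrac12-b_0u):u\in\mathcal U(s)\big\},\qquad\mathcal H_j=b_j\,\mathcal U(sy).$$

These families satisfy (1). Let $g^*$ be the gate with $u=s$. Its divergence from $\mathsf Q$ is $-\frac12\log(1-4b_0^2)\le\kappa$. Take $h^*_{1,j}=-h^*_{2,j}=b_jsy$ and $\alpha_{1,j}=\alpha_{2,j}=\alpha_j/2$. Then

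$$f^*=\sum_j\frac{\alpha_j}2\cdot2b_0s\cdot b_jsy=\Gamma(t)\,y,$$

so the instance is realizable.

**One call.** By convex duality, every $v$ has a decomposition $v=v'+v''$ with $\max_{u\in C}\langle v,u\rangle=\|v'\|_1+t'\|v''\|_2$. Hence, for fixed $v$ and a uniform sign vector $\omega$,

$$\Pr\Big[|\langle v,\omega\rangle|>\max_{u\in C}\langle v,u\rangle\Big]\le\Pr\big[|\langle v'',\omega\rangle|>t'\|v''\|_2\big]\le2e^{-t'^2/2}\le2e^{1-t^2/2}.\tag{4}$$

A call minimizes a convex function $\Psi$ over $\mathcal U(\omega)$, where $\omega$ is $s$ or $sy$. Choose a minimizer $u_C$ of $\Psi$ over $C$, and a subgradient $-v$ of $\Psi$ at $u_C$ with $\langle v,u_C\rangle=\max_{u\in C}\langle v,u\rangle$. Make both choices depend on $\Psi$ alone. We have

$$\Psi(\pm\omega)\ge\Psi(u_C)-\langle v,\pm\omega-u_C\rangle .$$

So $u_C$ is a valid answer unless the event in (4) occurs. The oracle returns $u_C$ whenever it is valid.

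**All calls.** Consider a simulated run, with the same sample and coins, in which every answer is $u_C$. Condition on $y$, the sample and the coins. The queries of this run are then fixed, while $s$ and $sy$ are each uniform. By (4) and a union bound, the real run differs from the simulated one with probability at most $2e/60<0.091$.

The simulated output depends only on the sample and the coins. Given these, the labels of unsampled points are independent and uniform. For large $V$, the simulated error is therefore at least $0.49$ with probability at least $0.995$. The real error is then at least $0.49$ with probability at least $0.9$. By averaging, this holds for some fixed $(s,y)$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $t=t_*+1/t_*$, so that $e^{t^2/2}\le e^2e^{t_*^2/2}$. Since $t_*\le r_0/\rho$, it remains to bound $\rho-\Gamma(t)$ from below.

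If $r_0\le at_*$, then $\Gamma(t)\le\rho t_*/t$, so $\rho-\Gamma(t)\ge\rho/(1+t_*^2)$.

Otherwise $\rho=a\sum_j\alpha_j\min\{1,r_j/t_*\}$, and the set $J=\{j\ge1:r_j<t_*\}$ satisfies $a\sum_{j\in J}\alpha_j\ge a-\rho$. As $r_j\ge1$,

$$\rho-\Gamma(t)\ge a\sum_{j\in J}\alpha_jr_j\Big(\frac1{t_*}-\frac1t\Big)\ge\frac{a-\rho}{t_*(1+t_*^2)} .$$

Finally, the condition for (3) says that every minimum in (2) equals its second argument at $t=\sqrt{r_0\bar r/\rho}$. ∎

## C Proof of Theorem 3

We use the Frank–Wolfe guarantee in the following form (Jaggi, 2013, Theorem 1). Let $L$ be a linear map that sends a compact convex set into the unit ball. Then an affine function minus $\|Lx\|^2$ can be maximized over that set to accuracy $\zeta$ with $O(1/\zeta)$ linear maximizations.

The next lemma samples points of a net through the oracle. Its proof uses the variational form of least squares from Chatterjee (2014). Related links between Gaussian width, projections and sequential coding appear in Mourtada (2023) and Pathak and Zhivotovskiy (2026).

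**Lemma 4.** *Let $K$ be a compact convex subset of the unit ball with $w(K)\le1$, and let $t\ge2$. With $\mathrm{poly}(t)$ linear maximizations over $K$, one can sample points $z_1,\dots,z_{\lceil t^4\rceil}$ such that, for every $z^*\in K$,*

$$\Pr\Big[\min_i\|z_i-z^*\|\le\frac{1+3/\sqrt t}t\Big]\ge e^{-t^2/2-O(t)} .$$

*Proof.* Let $\Pi$ be the projection onto $K$. Start from $Y_0=0$ and any $z_0\in K$, and iterate

$$Y_i=Y_{i-1}+z_{i-1}+\xi_i,$$

with independent standard Gaussian vectors $\xi_i$. Here $z_i\in K$ is a Frank–Wolfe approximation of $\Pi(Y_i/i)$ to within distance $t^{-4}$. It is a deterministic function of $Y_i$ and takes $O(t^8)$ linear maximizations.

**An integral bound.** Fix $z^*$. For $\tau>0$, let $k_\tau=\Pi(z^*+\xi/\sqrt\tau)-z^*$ and $D(\tau)=\mathbb E\|k_\tau\|^2$. The vector $k_\tau$ is the unique maximizer in

$$\phi(\tau)=\max_{k\in K-z^*}\Big\{\sqrt\tau\,\langle\xi,k\rangle-\frac\tau2\|k\|^2\Big\}.$$

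It also maximizes $\langle\xi,k\rangle-\sqrt\tau\|k\|^2/2$, whose penalty grows with $\tau$. So $\|k_\tau\|$ and $D(\tau)$ are nonincreasing. By Danskin's theorem,

$$\phi'(\tau)=\frac{\langle\xi,k_\tau\rangle}{2\sqrt\tau}-\frac{\|k_\tau\|^2}2,\qquad\phi(0^+)=0 .$$

Strong concavity and the feasibility of $k=0$ give $\phi(T)\ge T\|k_T\|^2/2$. Integrate the derivative, take expectations and use $\mathbb E\langle\xi,k_\tau\rangle\le w(K)\le1$:

$$\frac12\int_0^TD(\tau)\,d\tau\le\sqrt T-\frac{T\,D(T)}2\le\min\Big\{\sqrt T,\ \frac1{2D(T)}\Big\}.\tag{5}$$

The left side is at least $TD(T)/2$, so $D(T)\le1/\sqrt T$.

Let $n$ be the least integer with $n\ge t^4/4$ and $D(n)\le t^{-2}$. Then $n\le\lceil t^4\rceil$. By minimality, either $n-1<t^4/4$ or $D(n-1)>t^{-2}$. In both cases (5) gives $\frac12\int_0^{n-1}D\le t^2/2$.

**Change of measure.** Let $P$ be the law of $(Y_1,\dots,Y_n)$. Let $P^*$ be its law when the increments are $z^*+\xi_i$ instead. Under $P^*$, the vector $\Pi(Y_i/i)-z^*$ is distributed as $k_i$. The chain rule and $\operatorname{diam}K\le2$ yield

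$$\mathsf D_{KL}(P^*\|P)=\frac12\sum_{i=0}^{n-1}\mathbb E^*\|z_i-z^*\|^2\le2+\frac12\sum_{i=1}^{n-1}\big(D(i)+4t^{-4}\big)\le\frac{t^2}2+4 .$$

The function $\xi\mapsto\|k_n\|$ is $n^{-1/2}$-Lipschitz and has mean at most $1/t$. By the Gaussian Poincaré inequality, its variance is at most $4t^{-4}$. By Chebyshev's inequality, it exceeds $1/t+2t^{-3/2}$ with probability at most $1/t$. The event $E=\{\|z_n-z^*\|\le(1+3/\sqrt t)/t\}$ therefore has $P^*(E)\ge1-1/t$.

Data processing gives $\mathsf D_{KL}(P^*\|P)\ge P^*(E)\log(1/P(E))-\log2$. Hence

$$\log\frac1{P(E)}\le\frac{t^2/2+5}{1-1/t}=\frac{t^2}2+O(t).\qquad∎$$

*Proof of Theorem 3, upper bound.* As in indefinite quadratic programming (Vavasis, 1992), we linearize the convex part of the objective at a guessed point. Write $A=A_l$, $B=B_j$ and $r=r_j$, and let

$$K=\operatorname{conv}\Big\{\frac u{2r_0}+\frac v{2r}:u\in A,\ v\in B\Big\}.$$

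This set lies in the unit ball, and $w(K)\le1$ by Lemma 1. A linear maximization over it takes two calls. For $z\in K$, define on $\operatorname{conv}A\times\operatorname{conv}B$

$$\Psi_z(u,v)=\frac{\langle u,v\rangle}{r_0r}-\Big\|\frac u{2r_0}+\frac v{2r}-z\Big\|^2 .$$

This is an affine function minus $\|u/(2r_0)-v/(2r)\|^2$. Frank–Wolfe maximizes it to accuracy $t^{-5/2}$ with $O(t^{5/2})$ calls. Two successive best responses turn the result $(\bar u,\bar v)$ into a pair in $A\times B$ with inner product at least $\langle\bar u,\bar v\rangle\ge r_0r\,\Psi_z(\bar u,\bar v)$.

Put $t_0=\sqrt{r_0r/\epsilon}\ge1$ and $t=t_0+4\sqrt{t_0}$. Run the sampler of Lemma 4 independently $e^{t^2/2+O(t)}$ times, apply the procedure above to every sampled $z$, and keep the best pair.

Let $(u^*,v^*)$ be an optimal pair and $z^*=u^*/(2r_0)+v^*/(2r)$. With probability at least $0.9$, some sampled $z$ is within $(1+3/\sqrt t)/t$ of $z^*$. Comparing with $\Psi_z(u^*,v^*)$, the pair obtained from this $z$ falls short of the optimum by at most

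$$r_0r\big(\|z-z^*\|^2+t^{-5/2}\big)\le r_0r\,\frac{(1+4/\sqrt t)^2}{t^2}\le\frac{r_0r}{t_0^2}=\epsilon .$$

Since $\Lambda=t_0^2/2$, the number of calls is $\exp(\Lambda+O(\Lambda^{3/4}))$.

*Lower bound.* The condition on $\epsilon$ says that $t_0>\max\{2r_0,r\}\ge2$. Suppose that an algorithm makes $q<e^\Lambda/60$ calls. Choose $t$ with $\max\{2r_0,r\}<t<t_0$ and $q\le e^{t^2/2}/60$.

Use the instance of Appendix B with $\kappa=\infty$ and one base family, and give the algorithm all of $\mathcal X$, labeled and uniformly weighted. The two pairs $(\frac12\pm b_0s,\ \pm b_1sy)$ have average edge $b_0b_1=r_0r/t^2>\epsilon$. Every pair whose predictor lies in $b_1C$ has edge at most $t/\sqrt V$. For large $V$, a successful algorithm must therefore output the predictor $b_1sy$ or its negative.

The simulated run does so with probability at most $2^{1-V}$. It differs from the real run with probability less than $0.091$, because that bound was proved conditionally on $y$. So the success probability is below $0.9$ on some instance. ∎
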